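# Recovery Thresholds for Bilinear Modelling with Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The BALM algorithm fits a product $SM$ to a matrix with missing entries, where $S$ has $n$ rows and the $f$ blocks of $M$ lie on a given manifold. We determine how many random observations of generic, noiseless data make the exact fit unique. We assume that the constraint is algebraic, irreducible and isotropic, which covers nonrigid structure from motion, photometric stereo and ordinary matrix completion. We also assume that $n$ and $f$ exceed, by a fixed factor, the rank and the number of blocks needed with complete data. If $D$ is the dimension of the model, then $(1+\delta)D+O((n+f)\log(n+f))$ observed entries suffice with high probability, and fewer than $D$ never do. The implied constant depends on $\delta$ and the block width, but not on the rank or the manifold.

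## 1 Introduction

The BALM algorithm of Del Bue, Xavier, Agapito and Paladini [2] minimizes $\|Y(z)-SM\|^2$ over the missing entries $z$ and the factors $S,M$, with each block of $M$ constrained to a manifold. The report [1] gives conditions under which its limit points are stationary. It does not address whether even a global minimizer is the true reconstruction. How much data can be missing, and how much does the manifold help?

We answer both questions for generic, noiseless data and independent sampling. Two conditions are plainly necessary. There must be as many observations as degrees of freedom, and each row and block must be observed often enough. Under the assumptions below, these conditions are also sufficient, up to a factor $1+\delta$ in the sampling density (see section 3). The main step is a threshold theorem for the linearized problem (see section 2). The results concern uniqueness. They give no efficient algorithm and no bound on the effect of noise.

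Without a manifold constraint, generic uniqueness was studied through rigidity theory in [3, 4]. Sample bounds for growing rank, with constant or logarithmic losses, appear in [5, 6]; see also the recent preprint [7]. For fixed rank the threshold is governed by the least observed row or column [8], as it is for the rigidity of random graphs in fixed dimension [9]. The closest result for growing dimension is that of Peled and Peleg [10], on the rigidity of $n$-vertex random graphs of density $o(n^{-1/2})$. We know of no earlier bound with leading constant one throughout our range of ranks, even for ordinary matrix completion.

## 2 The linearized problem

We consider the model

$$Y=SM,\qquad S\in\mathbb C^{n\times r},\qquad M=\begin{bmatrix}M_1&\cdots&M_f\end{bmatrix},\qquad M_i\in\mathcal M\subset\mathbb C^{r\times p}. \tag{1}$$

We call the rows $s_j^\top$ of $S$ *points* and the blocks $M_i$ *frames*. The *cell* $e=(j,i)$ holds the row vector $Y_e=s_j^\top M_i$. A *mask* $E$ is a set of observed cells. A random mask of density $\rho$ contains each cell independently with probability $\rho$. We write $D$ for the dimension of the set of products (1).

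In the applications, $\mathcal M$ is the Zariski closure of a real manifold. A property is *generic* if it holds outside a proper algebraic subset of the parameters. It then holds for almost all real parameters. A *symmetry* is a pair $(G,O)\in\mathrm{GL}_r\times\mathrm{GL}_p$ with $G\mathcal MO=\mathcal M$.

We use two assumptions:

- A) $\mathcal M$ is an irreducible algebraic variety of dimension $k\ge1$, and the columns of its elements span $\mathbb C^r$;
- B) (isotropy) for generic $N\in\mathcal M$, no proper nonzero subspace of $\mathbb C^{1\times p}$ is invariant under $O$ for all symmetries $(G,O)$ with $GNO=N$.

Assumption A is always in force. We set $\kappa=p$ if B holds and $\kappa=1$ otherwise. Note that B is automatic when $p=1$.

**A consequence of isotropy.** Let $\ell(N)\subset\mathbb C^{1\times p}$ be a subspace depending rationally on $N\in\mathcal M$. Under B,

$$\ell(GNO)=\ell(N)O\ \text{ for all symmetries }(G,O)\quad\Longrightarrow\quad\dim\ell\in\{0,p\}. \tag{2}$$

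To see this, fix a generic $N$ and use the symmetries that fix it.

**Motions.** Introduce an auxiliary generic vector $\sigma\in\mathbb C^n$, and put $\tilde s_j=(s_j,\sigma_j)$ and $\tilde S=[S\ \ \sigma]$. A *motion* is a matrix $Z$ with cells

$$Z_{ji}=u_j^\top M_i+s_j^\top V_i+\sigma_jw_i,\qquad u_j\in\mathbb C^r,\quad V_i\in T_{M_i}\mathcal M,\quad w_i\in\mathbb C^{1\times p}. \tag{3}$$

The first two terms describe the tangent space to the model. The third will let us pass to global uniqueness in section 3. The space $\mathcal T$ of motions has dimension at most $D+pf$.

Let $\mathcal T(E)$ be the space of motions that vanish on $E$, and set

$$I_e(E)=\{Z_e: Z\in\mathcal T(E)\}\subset\mathbb C^{1\times p}.$$

We regard $I_e(E)$ as a rational function of $(\tilde S,M)$, so dimensions and equalities refer to generic parameters. It shrinks as $E$ grows, and it is equivariant under permutations of points and of frames. For $e=(j,i)$, it has three further properties.

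- P1) If a point other than $j$, or a frame other than $i$, has no cell in $E$, then $I_e(E)$ does not depend on the parameters of that point or frame.
- P2) If a point $j'\ne j$ is observed in frame $i$ and in every frame where $j$ is observed, then $I_e(E)$ is unchanged by the substitution $\tilde s_j\to\tilde s_j+\tilde s_{j'}$.
- P3) For a symmetry $(G,O)$, replacing $S$ by $SG^{-1}$ and every frame $N$ by $GNO$ changes $I_e(E)$ into $I_e(E)O$.

Properties P1 and P3 are read off (3). For P2, also substitute $u_j\to u_j+u_{j'}$. This adds row $j'$ of $Z$ to row $j$, and row $j'$ is constrained to vanish in all the frames that matter.

**Theorem 1.** (Threshold for the linearized problem) *For every $p\ge1$ and $0<\eta<1$ there is a constant $C_1=C_1(p,\eta)$ with the following property. Let assumption A hold, and let $E$ be a random mask of density $\rho$, where*

$$\kappa\rho nf\ge(1+\eta)\dim\mathcal T,\qquad \rho\min(n,f)\ge C_1. \tag{4}$$

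*Then $\Pr\{I_e(E)\ne0\}\le\eta$ for every cell $e$.*

The proof combines an area identity with a sharp threshold, following the proof that symmetric codes achieve capacity on the erasure channel [11, 12]. Two difficulties are particular to our setting. The density may be as small as $C_1/\min(n,f)$, and the $p$ entries of a cell might become determined at different densities. For the first we reveal a few whole points and frames, in the spirit of the pinning lemma [13]. For the second we use a random version of the stationarity argument of Ådlandsvik, Nenashev, and Blomenhofer and Casarotti; see [14].

We need the following form of Bourgain's theorem; see the appendix of [15] and section 10.5 of [16].

*For all $\beta,\varepsilon>0$ there are an integer $K\ge1$ and $\zeta>0$ with the following property. Let $\mathcal A$ be a monotone event of finitely many independent Bernoulli($\theta$) variables. If $\varepsilon<\Pr\mathcal A<1-\varepsilon$ and $\theta\,|\frac{d}{d\theta}\Pr\mathcal A|\le\beta$, then some assignment of at most $K$ of the variables changes the probability of $\mathcal A$ by at least $\zeta$.*

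*Proof of theorem 1:* Put $\gamma=\eta/(8p+4)$ and $\varepsilon=\gamma/120$. Take $K,\zeta$ from Bourgain's theorem with $\beta=3p/\gamma$, and an integer $L$ with $6p^2/L<\min(\zeta,\varepsilon)$. The constant $C_1$ is chosen last. By (4), $n$ and $f$ may be assumed large compared with all these constants. Fix a cell $e=(j,i)$ that lies neither in the first $KL$ nor in the last $KL$ points or frames.

*Step 1: the area identity.* For $0\le l,m\le KL$, modify a random mask of density $\theta$ as follows. Add all cells of the first $l$ points and the first $l$ frames. Then delete all cells of the last $m$ points and the last $m$ frames. We call these points and frames *full* and *empty*, respectively, and the others *ordinary*. Denote the result by $E_{l,m}$, and put

$$h_{l,m}(\theta)=\mathbb E\dim I_e(E_{l,m}\setminus e),\qquad R_{l,m}(\theta)=\mathbb E\dim\mathcal T(E_{l,m}).$$

The function $h_{l,m}(\theta)\in[0,p]$ is nonincreasing in $\theta$ and $l$, and nondecreasing in $m$. Adding a cell $e'$ to a mask $E'$ lowers $\dim\mathcal T(E')$ by $\dim I_{e'}(E')$. Differentiating in $\theta$ and using permutation symmetry gives

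$$-R_{l,m}'(\theta)=(n-l-m)(f-l-m)\,h_{l,m}(\theta). \tag{5}$$

Integration over $[0,\theta]$ shows that $\theta h_{l,m}(\theta)(n-l-m)(f-l-m)\le\dim\mathcal T$. Since $(1+\eta)(1-\eta/4)\ge1+\eta/2$, condition (4) yields, for large $C_1$,

$$h_{l,m}(\theta)\le\frac{\kappa}{1+\eta/4}\qquad\text{for }\theta\ge(1-\eta/4)\rho. \tag{6}$$

*Step 2: choice of parameters.* Let $\Delta_{l,m}=h_{l,m+K}-h_{l+K,m}\ge0$. By telescoping, its average over $l,m\in\{0,K,\dots,(L-1)K\}$ is at most $2p/L$ for every $\theta$. Consider the intervals

$$J_t=\big[(1-(2t+1)\gamma)\rho,\ (1-2t\gamma)\rho\big],\qquad t=1,\dots,p,$$

which lie in the range of (6). We can fix $l,m$ so that the mean of $\Delta_{l,m}$ on each $J_t$ is at most $2p^2/L$. The mean of $\theta|h_{l,m}'(\theta)|$ on $J_t$ is at most $p/\gamma$. By Markov's inequality there are $\theta_t\in J_t$ with

$$\theta_t|h_{l,m}'(\theta_t)|\le3p/\gamma,\qquad \Delta_{l,m}(\theta_t)<\min(\zeta,\varepsilon). \tag{7}$$

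Note that $\theta_t\ge(1+\gamma)\theta_{t+1}$.

*Step 3: the dimension is almost deterministic.* Write $I=I_e(E_{l,m}\setminus e)$. At density $\theta_t$, consider the monotone event $\{\dim I\ge x\}$, where $1\le x\le p$. By (7), it satisfies the derivative bound in Bourgain's theorem.

Any $K$ random cells other than $e$ can be covered by $K$ ordinary points different from $j$ and $K$ ordinary frames different from $i$. However those cells are assigned, the mask lies between the two masks obtained by emptying and by filling these points and frames. Up to a permutation, the latter masks are distributed as $E_{l,m+K}$ and $E_{l+K,m}$. Hence the assignment changes the probability of the event by at most $\Delta_{l,m}(\theta_t)<\zeta$.

By Bourgain's theorem, this probability lies outside $(\varepsilon,1-\varepsilon)$ for every $x$. So there is an integer $x_t$ such that

$$\Pr\{\dim I=x_t\}\ge1-2\varepsilon\quad\text{at density }\theta_t. \tag{8}$$

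Monotonicity gives $x_1\le\dots\le x_p$. Since $(1-2\varepsilon)(1+\eta/4)>1$, inequality (6) gives $x_p<\kappa$.

*Step 4: we have $x_1=0$.* This is clear if $\kappa=1$. Otherwise B holds. Suppose that $x_1\ge1$. Then the $p$ numbers $x_t$ lie in $\{1,\dots,p-1\}$, so $x_t=x_{t+1}=x$ for some $t$.

We first show that the subspace $I$ itself is almost deterministic at density $\theta_{t+1}$. Put $\tau=-\log(1-\theta_{t+1})$ and $\tau'=-\log(1-\theta_t)$, so that $\tau'\ge(1+\gamma)\tau$. Give each cell an independent Poisson process of rate one. A time interval defines a random mask, consisting of the cells with an arrival in that interval, and hence a value of $I$.

Consider the intervals $[v\gamma\tau,\,v\gamma\tau+\tau)$ for $v=0,\dots,\lceil1/\gamma\rceil$. Two consecutive ones lie in a common interval of length $\tau'$, and their two subspaces both contain the subspace of that longer interval. By (8), with probability at least $1-6\varepsilon$ all three have dimension $x$ and therefore coincide. The first and last intervals are disjoint. Thus two independent copies of $I$ agree with probability at least $1-6\varepsilon\lceil1/\gamma\rceil\ge0.9$. It follows that $I$ takes one value $\ell$, of dimension $x$, with probability at least $0.9$.

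By (7), the same $\ell$ has probability at least $0.8$ when $E_{l,m}$ is replaced by $E_{l+K,m}$ or by $E_{l,m+K}$. A value of probability above $1/2$ is unique. So $\ell$ is invariant under every permutation that fixes $e$ and preserves the law of one of these three masks. Such permutations generate all permutations of the points other than $j$ and of the frames other than $i$.

By P1, applied to $E_{l,m+K}$, the subspace $\ell$ does not depend on the last point or the last frame. By the invariance just shown, $\ell=\ell(\tilde s_j,M_i)$. By P2, applied to $E_{l+K,m}$,

$$\ell(\tilde s_j+\tilde s_1,M_i)=\ell(\tilde s_j,M_i),$$

so $\ell$ depends on $M_i$ alone. Now P3 and (2) give $x\in\{0,p\}$, a contradiction.

*Step 5: removing the modification.* For $\theta\ge\theta_1$ we have $h_{l,0}(\theta)\le h_{l,m}(\theta_1)\le2\varepsilon p$. Also $R_{l,0}\le R_{0,0}\le R_{l,0}+pl(n+f)$. Using (5) twice,

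$$nf(\rho-\theta_1)\,h_{0,0}(\rho)\le R_{0,0}(\theta_1)-R_{0,0}(\rho)\le2\varepsilon p\,nf(\rho-\theta_1)+pl(n+f).$$

Since $\rho-\theta_1\ge2\gamma\rho$, we obtain $h_{0,0}(\rho)\le2\varepsilon p+pKL/(\gamma C_1)\le\eta$ for large $C_1$. Finally, $\Pr\{I_e(E)\ne0\}\le h_{0,0}(\rho)$, and this probability is the same for all cells. ∎

**Application to BALM.** We check the assumptions for the three manifolds of [1] and for the unconstrained model.

1. **Nonrigid structure from motion.** Here $\mathcal M$ is the closure of $\{t\otimes Q: t\in\mathbb C^d,\ Q\in\mathbb C^{3\times2},\ Q^\top Q=I_2\}$, with $r=3d$, $p=2$ and $k=d+3$. The set is an image of the irreducible variety $\mathbb C^d\times\mathrm{SO}(3)$, and A follows. Given $N=t\otimes Q$ and $O\in\mathrm O(2)$, the matrix $R=QO^\top Q^\top+I_3-QQ^\top$ is orthogonal, and $(I_d\otimes R,O)$ is a symmetry fixing $N$. As $\mathrm O(2)$ acts irreducibly on $\mathbb C^2$, B holds.

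2. **Articulated structure from motion.** The manifold of triples $(u,A,B)$ in [1] splits into two parts, according to the sign in $\det B=\pm\det A$. We use the part that describes a hinge, where $B=AO$ with $O\in\mathrm{SO}(2)$. Its blocks $[u\ A\ B]^\top$ form an image of $\mathrm{SO}(3)\times\mathrm{SO}(2)$, and A holds with $r=5$, $p=2$. We do not claim B.

3. **Photometric stereo.** Here $\mathcal M$ is the irreducible cone $\xi_1^2=\xi_2^2+\xi_3^2+\xi_4^2$ and $p=1$. Both assumptions hold.

4. **No constraint.** Let $\mathcal M=\mathbb C^{r\times p}$ with $r\ge p$. If $N$ has rank $p$, then for each $O\in\mathrm{GL}_p$ some invertible $G$ satisfies $GNO=N$. Both assumptions hold.

## 3 Unique recovery

Let $\mathcal G=\{G\in\mathrm{GL}_r: G\mathcal M=\mathcal M\}$. We say that a mask $E$ *determines the factorization* if the following holds for generic $(S,M)$: every pair $(S',M')$ of the form (1) whose product agrees with $SM$ on $E$ equals $(SG^{-1},GM)$ for some $G\in\mathcal G$. The competing pair may be complex and need not be generic.

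Three integers are attached to $\mathcal M$:

- $a$ is the least number of generic frames that jointly have rank $r$;
- $b$ is the least number of generic points $s_j$ such that a generic $N\in\mathcal M$ is the only element of $\mathcal M$ with the values $s_j^\top N$;
- $c$ is the least number, not smaller than $a$, of generic frames such that every invertible $G$ mapping all of them into $\mathcal M$ belongs to $\mathcal G$.

We have $c\le r^2+1$, because each new generic frame lowers the dimension of the set of offending $G\notin\mathcal G$. If $n\ge r$ and $f\ge c$, the complete mask determines the factorization, and

$$D=nr+kf-\dim\mathcal G\ \ge\ \max(nr,kf). \tag{9}$$

The inequality follows by varying only $S$ or only $M$.

**Necessary conditions.** Let $n\ge r$ and $f\ge c$. If $E$ determines the factorization, then

$$p|E|\ge D,\qquad\text{each point has at least }a\text{ cells in }E,\qquad\text{each frame has at least }b\text{ cells in }E. \tag{10}$$

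The first condition is a dimension count. If one of the others fails, we can change a single point or frame, and hence $Y$, without changing the observations.

**Bounds on $a$ and $b$.** We have

$$a\le r/\kappa+p,\qquad b\le k/\kappa+p. \tag{11}$$

For generic frames $N,M_1,M_2,\dots$, consider the decreasing subspaces

$$\ell_l=\{s^\top N: s^\top M_1=\dots=s^\top M_l=0\},\qquad l\ge0.$$

Their dimensions sum to $r$, and exactly $a$ of them are nonzero. If $\ell_l=\ell_{l+1}$, then $\ell_{l+1}$ is independent of $M_{l+1}$, and by symmetry it depends only on $N$. Under B, property (2) then forces its dimension to be $0$ or $p$. So at most $p-1$ of the dimensions lie strictly between $0$ and $p$, which proves the first bound. Without B we simply have $a\le r$.

For the second bound, use $\ell_l=\{s_0^\top V: V\in T_N\mathcal M,\ s_1^\top V=\dots=s_l^\top V=0\}$, whose dimensions sum to $k$. If $\ell_l=\ell_{l+1}$, this subspace is independent of $s_1,\dots,s_{l+1}$. It is also invariant under $s_0\to s_0+s_1$, so it depends only on $N$. As before, at most $k/\kappa+p-1$ points make the differential of $N\mapsto(s_j^\top N)_j$ injective. A generic fiber is then finite, and one more generic point separates its elements.

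**Sparse motions.** For every $0<\delta<1$ there is $\varepsilon_0(\delta)>0$ such that the following holds for generic parameters.

> (∗) Let $P$ be a set of points and $F$ a set of frames, with $r+1\le(1-\delta)|P|$ and $a\le(1-\delta)|F|$. Suppose that, inside $P\times F$, a motion $Z$ has at most $\varepsilon_0|F|$ nonzero cells at each point and at most $\varepsilon_0|P|$ in each frame. Then $Z$ vanishes on $P\times F$.

We adapt an argument of Dinur, Sudan and Wigderson [18] on tensor codes. The restriction of $Z$ to $P\times F$ lies in the space $\{UM_F+\tilde S_PV\}$, where $U$ and $V$ are arbitrary matrices. This space has constant dimension as long as $M_F$ has rank $r$ and $\tilde S_P$ has rank $r+1$. On that set of parameters, the absence of a nonzero element with a prescribed support is a Zariski open condition. There are finitely many supports, so one good choice of parameters is enough.

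Gallager's codes [17] provide constants $w$ and $\varepsilon_0\le\delta/w$, depending only on $\delta$, and a $0/1$ matrix $H$ with $|P|$ columns such that:

- $H$ has at most $\delta|P|$ rows, each with at most $w$ ones;
- any set of at most $\varepsilon_0|P|$ columns is independent modulo $2$, hence over $\mathbb C$.

Choose $M_F$ generic, and choose $\tilde S_P$ of rank $r+1$ with $H\tilde S_P=0$. Let $Z=UM_F+\tilde S_PV$ be as sparse as in (∗). Each row of $HZ=HUM_F$ has at most $w\varepsilon_0|F|\le\delta|F|$ nonzero cells. It therefore vanishes in at least $a$ frames, and so it is zero. Each column of $Z$ now lies in the kernel of $H$ and has at most $\varepsilon_0|P|$ nonzero entries. Hence $Z=0$, which proves (∗).

**Theorem 2.** (Unique recovery from random samples) *For every $p\ge1$ and $0<\delta<1$ there is a constant $C=C(p,\delta)$ with the following property. Let assumption A hold, and suppose that*

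$$r\le(1-\delta)n,\qquad c\le(1-\delta)f, \tag{12}$$

$$\kappa\rho nf\ge(1+\delta)D+C(n+f). \tag{13}$$

*Then a random mask of density $\rho$ fails to determine the factorization with probability at most*

$$\delta+n\Pr\big\{\mathrm{Bin}(\lceil(1-\delta/4)f\rceil,\rho)<a\big\}+f\Pr\big\{\mathrm{Bin}(n,\rho)<b\big\}. \tag{14}$$

*If (13) holds with $C(n+f)\log(n+f)$ in place of $C(n+f)$, the failure probability is at most $2\delta$.*

Under B, the left side of (13) is the expected number of observed entries. The theorem then matches all three conditions in (10), in the following sense.

**Corollary 3.** (Sharp threshold) *Consider a sequence of models with fixed $p$ and $n,f\to\infty$, which satisfy A and satisfy (12) for a fixed $\delta$. Assume either that B holds or that $\mathcal M$ is fixed. Suppose that a random mask of density $\rho_0$ satisfies (10) with probability tending to one. Then, for each fixed $\alpha>0$, a random mask of density $\min\{1,(1+\alpha)\rho_0\}$ determines the factorization with probability tending to one.*

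The passage from motions to global uniqueness compares tangent spaces at two solutions. This idea goes back to Connelly [19] and was brought to matrix completion in [3, 4].

*Proof of theorem 2:* By (13), $\rho\min(n,f)\ge C/p$, so $n$ and $f$ are large when $C$ is. Put

$$g=\lceil8/\delta\rceil,\qquad \varepsilon_1=\min\{\varepsilon_0(\delta/2)/2,\ \delta/8\},\qquad \eta=\delta\varepsilon_1^2/g.$$

Split the points into $g$ groups, each of size at most $\delta n/4$.

*Step 1: large blocks on which motions vanish.* Remove group $l$, leaving $n'\ge(1-\delta/4)n$ points. The motions of the reduced model form a space of dimension at most $D+pf$. For large $C$, condition (13) gives $\kappa\rho n'f\ge(1+\delta/2)(D+pf)$, so theorem 1 applies to the reduced model.

Let $\Sigma$ be the set of its cells with $I_e\ne0$. By Markov's inequality, $|\Sigma|\le\varepsilon_1^2n'f$ except with probability $\delta/g$. Discard the points with more than $\varepsilon_1f$ cells in $\Sigma$ and the frames with more than $\varepsilon_1n'$ cells in $\Sigma$. The remaining sets $P_l$ and $F_l$ satisfy

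$$|P_l|\ge(1-\varepsilon_1)n'\ge(1-3\delta/8)n,\qquad |F_l|\ge(1-\delta/8)f.$$

By (12), they meet the size conditions of (∗) with $\delta/2$ in place of $\delta$. A motion in $\mathcal T(E)$, restricted to the $n'$ points, is supported on $\Sigma$. Hence

$$\text{every }Z\in\mathcal T(E)\text{ vanishes on }P_l\times F_l. \tag{15}$$

This construction succeeds for all $l$, except with probability $\delta$.

The set $F_l$ depends only on the cells outside group $l$. A given point of group $l$ therefore has $\mathrm{Bin}(|F_l|,\rho)$ observations in $F_l$. So, outside an event whose probability is bounded by (14), three things hold:

- (15) holds for every $l$;
- each point of group $l$ is observed in at least $a$ frames of $F_l$;
- each frame has at least $b$ observed cells.

We fix such a mask and show that it determines the factorization.

*Step 2: the frames in $F_l$.* Let $(S,\sigma,M)$ be generic, and let $S'M'$ agree with $SM$ on $E$. Let $\mathcal X$ be the Zariski closure of the set of restrictions to $E$ of the products (1). By generic smoothness, $y=(SM)|_E$ is a smooth point of $\mathcal X$, and

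$$T_y\mathcal X=\{(UM+SV)|_E: U\in\mathbb C^{n\times r},\ V_i\in T_{M_i}\mathcal M\}.$$

Let $w'=v^\top M'$ be any row of $M'$. The line $\lambda\mapsto((S'+\lambda\sigma v^\top)M')|_E$ lies in $\mathcal X$ and passes through $y$. Hence $(\sigma w')|_E\in T_y\mathcal X$. In other words, some motion $UM+SV-\sigma w'$ vanishes on $E$, and by (15) it vanishes on $P_l\times F_l$.

The matrix $\tilde S_{P_l}$ has rank $r+1$, so there is a vector $q$ with $q^\top S_{P_l}=0$ and $q^\top\sigma_{P_l}=1$. Multiplying by $q^\top$ gives $w'_{F_l}=q^\top U_{P_l}M_{F_l}$. Doing this for every row of $M'$, we find a matrix $G_l$ with

$$M_i'=G_lM_i\qquad\text{for all }i\in F_l.$$

Any two of the sets $F_l$ share at least $(1-\delta/4)f\ge a$ frames. Thus all the $G_l$ equal one matrix $G$.

*Step 3: the points and the remaining frames.* Each point $j$ satisfies $(s_j'^\top G-s_j^\top)M_i=0$ for at least $a$ frames, so $S'G=S$. Since $S$ has rank $r$, the matrix $G$ is invertible. It maps at least $c$ generic frames into $\mathcal M$, so $G\in\mathcal G$.

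Now take any frame $i$. The matrix $N=G^{-1}M_i'$ lies in $\mathcal M$ and satisfies $s_j^\top N=s_j^\top M_i$ for at least $b$ points. Hence $N=M_i$, and $(S',M')=(SG^{-1},GM)$. This proves (14).

For the last assertion, let $\mu$ be the mean of the first binomial variable in (14). By (9), (11) and the strengthened form of (13), for large $C$ we have $\mu\ge(1+\delta/2)a$ and $\mu\ge(C/2p)\log(n+f)$. Chernoff's bound makes the corresponding term at most $ne^{-\delta^2\mu/18}\le\delta/2$. The last term is treated in the same way, using $D\ge kf$. ∎

*Proof of corollary 3:* We may assume that $\alpha\le1$ and $\rho=(1+\alpha)\rho_0<1$. Since no point or frame is unobserved with probability tending to one, $\rho_0\min(n,f)\to\infty$. Thus $n+f=o(\rho_0nf)$, and the concentration of $|E|$ gives $p\rho_0nf\ge(1-o(1))D$.

Decrease $\delta$ so that $\delta\le\alpha/4$. Under B, condition (13) now holds eventually. It also holds for fixed $\mathcal M$, because then $D=O(n+f)$.

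Different points have independent numbers of observations, so (10) implies $n\Pr\{\mathrm{Bin}(f,\rho_0)<a\}\to0$. Likewise $f\Pr\{\mathrm{Bin}(n,\rho_0)<b\}\to0$, which controls the last term of (14).

For the middle term, put $f'=\lceil(1-\delta/4)f\rceil$. Then $f'\rho\ge(1+\alpha/2)f\rho_0\ge a$ eventually. Hoeffding [20, theorem 4] showed that, among sums of $f$ independent Bernoulli variables with a given mean $\mu$, the binomial maximizes the probability of a value at most $x$, for integers $0\le x\le\mu-1$. Therefore

$$\Pr\{\mathrm{Bin}(f',\rho)<a\}\le\Pr\{\mathrm{Bin}(f,f'\rho/f)<a\}\le\Pr\{\mathrm{Bin}(f,\rho_0)<a\}.$$

The bound (14) is thus $\delta+o(1)$, and $\delta$ can be taken arbitrarily small. ∎

**Application to BALM.** For noiseless data, the global minimizers of the BALM cost are the exact fits. When the mask determines the factorization, all of them give the true missing entries and the true factors up to $\mathcal G$. When $p|E|<D$, or when a point or frame is unobserved, there is a continuum of real exact fits with different missing entries.

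Call $\rho^*$ a *sharp threshold* if, for each fixed $\alpha\in(0,1)$, recovery succeeds at density $\min\{1,(1+\alpha)\rho^*\}$ and fails at density $(1-\alpha)\rho^*$, with probability tending to one.

1. **Nonrigid structure from motion.** We need $\mathcal G$ and a bound on $c$. That the orthonormality constraints fix the shapes, given enough complete frames, is due to Akhter, Sheikh and Khan [22].

   An element of $\mathcal G$ preserves the decomposable vectors of $\mathbb C^d\otimes\mathbb C^3$. By [21], it has the form $G_0\otimes R$, possibly composed with the exchange of the two factors when $d=3$. The exchange is excluded, because both columns of an element of $\mathcal M$ share their first factor. Also, $R$ takes orthonormal pairs to orthogonal pairs of equal length, so it can be scaled to be orthogonal. Hence $\mathcal G=\mathrm{GL}_d\otimes\mathrm O(3)$, of dimension $d^2+3$.

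   We claim that $c\le2d+2$. Let $Q_1,Q_2,Q_3$ be the standard bases of the three coordinate planes. Take the $2d+1$ frames $e_l\otimes Q_1$ and $e_l\otimes Q_2$, for $l=1,\dots,d$, and $(e_1+\dots+e_d)\otimes Q_3$. They jointly have rank $3d$. The tangent space at $t\otimes Q$ consists of the matrices $\dot t\otimes Q+t\otimes\Omega Q$ with $\Omega$ skew-symmetric.

   Suppose that $\Gamma$, with $3\times3$ blocks $\Gamma_{ml}$, maps each of these frames into its tangent space. For $m\ne l$, the block $\Gamma_{ml}$ acts as a scalar on two coordinate planes, so it is scalar. The quadratic form of $\Gamma_{ll}$ is a multiple of the standard one on all three planes, so $\Gamma_{ll}=\lambda_lI_3+\Omega_l$ with $\Omega_l$ skew-symmetric. The last frame forces all the $\Omega_l$ to be equal. These $\Gamma$ therefore form a space of dimension $d^2+3$.

   It follows that the map $(G,M)\mapsto G^{-1}M$ on $\mathrm{GL}_{3d}\times\mathcal M^{2d+1}$ has generic fibers of dimension $\dim\mathcal G$. So the invertible matrices taking $2d+1$ generic frames into $\mathcal M$ form finitely many cosets of $\mathcal G$. One more generic frame eliminates every coset other than $\mathcal G$, which proves the claim.

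   Now let $3d\le(1-\delta)n$ and $2d+2\le(1-\delta)f$, with $d/\log(n+f)\to\infty$. By theorem 2 and (9), the sharp threshold is

   $$\rho^*=\frac{3dn+(d+3)f-d^2-3}{2nf}. \tag{16}$$

   Above it, all the three-dimensional shapes are determined, up to one orthogonal transformation and a sign in each frame.

2. **Articulated structure from motion and photometric stereo.** Here $\mathcal M$ is fixed, and so are $a$, $b$ and $c$. Let $n,f\to\infty$. By corollary 3, the sharp threshold is $\rho^*=\log\max(n,f)/\min(n,f)$, provided that this quantity tends to zero. It is the density at which the last unobserved point or frame disappears.

3. **No constraint.** Here $\mathcal G=\mathrm{GL}_r$ and $c=\lceil r/p\rceil$. If (12) holds and $r/\log(n+f)\to\infty$, the sharp threshold is

   $$\rho^*=\frac{r(n+pf-r)}{pnf}. \tag{17}$$

   For $p=1$, this is the threshold for unique completion of a generic $n\times f$ matrix of rank $r$.

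Taking $r=3d$ and $p=2$ in (17) and comparing with (16) measures what the nonrigid manifold contributes. In the regime of (16), the ratio of the two thresholds tends to $6$ as $f/n\to\infty$. On long sequences, the constrained problem has a unique solution with one sixth of the observations that low-rank completion requires.
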